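# On the rate of the singular limit in regularized optimal execution with bounded stochastic liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the execution problem of Souza and Thamsten. A diffusion with Lipschitz coefficients drives the volatility and the coefficient $\kappa$ of a temporary price impact with power $\phi\in(0,1]$. Both are bounded continuous functions of the factor, and $0<\underline\kappa\le\kappa\le\overline\kappa$. The value of the problem with terminal penalty $A$ is known to converge, as $A\to\infty$, to the value of the problem with complete execution. We prove that the error is $O(A^{-\theta/\phi})$, uniformly away from the terminal time, with an explicit exponent $\theta$ depending only on $\phi$ and $\overline\kappa/\underline\kappa$. For linear impact, $\theta=2\sqrt{\underline\kappa\overline\kappa}/(\underline\kappa+\overline\kappa)$. No faster rate holds throughout this class, which allows degenerate diffusions. We also identify the limit of $A^{1/\phi}$ times the error. It is finite when $\kappa$ has a square-Dini modulus of continuity, and for every other concave modulus there is a model in which it is infinite.

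## 1. Introduction

An agent who must unwind a large position before a deadline has to balance two costs. Fast trading moves the price against her, while slow trading leaves her exposed to price risk. Almgren and Chriss [3] gave the standard formulation of this trade-off. For less liquid assets, the cost of trading is itself random, and the schedule should react to it; see [2].

Requiring a zero terminal inventory makes the value function blow up at the deadline. A common remedy is to replace the constraint by a penalty $A|Q_T|^{1+\phi}$ on the final inventory and let $A\to\infty$. This is how Popier [12], Ankirchner, Jeanblanc and Kruse [4], and Kruse and Popier [10] construct solutions of backward stochastic differential equations (BSDEs) with singular terminal values.

Souza and Thamsten [13] carry out this program for a Markovian model with bounded continuous cost coefficients. They solve the regularized Hamilton–Jacobi–Bellman equation and give an algorithm for its solution $z^A$. They then prove that $z^A$ converges pointwise to a function $z^\infty$ which yields the optimal constrained strategy. Their argument is by monotonicity and gives no rate for the value or the strategy. They obtain locally uniform convergence under the additional hypothesis that $z^\infty$ is continuous.

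A second line of work avoids the penalty by expanding the solution near the deadline, at the price of regularity of the impact coefficient. See Graewe, Horst and Séré [7], Graewe and Popier [8], and Horst and Xia [9]. The last paper proves continuity of the singular solution for quadratic costs, assuming either a suitable $C^2$ impact coefficient or bounded data and a uniformly continuous one. The closest quantitative result we know is that of Ackermann, Kruse and Popier [1]. They obtain error bounds for a scheme built on such an expansion, when the impact coefficient is an Itô process with bounded drift and volatility. Their introduction points out that the rate of convergence of the penalization is not known.

In the present work, we determine this rate under the hypotheses of [13]. Theorem 4.1 bounds the relative error by an explicit multiple of $(A(T-t)^\phi)^{-\theta/\phi}$, where $\theta\in(0,1)$ depends only on $\phi$ and on the ratio of the bounds of $\kappa$. A rate for the strategies and the continuity of $z^\infty$ follow. The estimate also holds for bounded non-Markovian coefficients in a Brownian filtration. Theorem 4.4 shows that the rate for the value cannot be improved in the class of [13], even for smooth $\kappa$. The extremal models have a degenerate factor, one of whose coordinates is a clock.

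We then ask when the error has the order $A^{-1/\phi}$ found for constant coefficients. Theorem 5.1 gives a necessary and sufficient condition, together with the exact leading coefficient. Theorem 5.2 shows that a concave modulus of continuity $\omega$ of $\kappa$ guarantees this order for all models if and only if $\int_0^1\omega(s)^2\,ds/s<\infty$. Without any modulus, this order still holds for almost every initial time, and under a nondegeneracy condition on the factor (Proposition 5.4).

The main tool is an explicit supermartingale, in the spirit of Burkholder's method for sharp inequalities [5]. We take the a priori bounds, the marginal cost martingale and the associated convexity argument from [4]. Time shifts like the one in Proposition 5.4 appear in [7, 12]. Our results have analogues in elliptic theory, namely the sharp exponent of Piccinini and Spagnolo [11] and the square-Dini criterion of Fabes, Jerison and Kenig [6], although we use neither.

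Section 2 presents the model and the known facts we need. Section 3 estimates the cost remaining near the deadline. Section 4 proves the rate and its optimality. Section 5 treats the first-order regime, and Section 6 concludes. Two constructions are deferred to the appendices.

Throughout, $T>0$ is fixed. The filtration $(\mathcal F_u)$ satisfies the usual conditions and carries an $m$-dimensional Brownian motion $W$. We write $\mathbb E_u=\mathbb E[\,\cdot\mid\mathcal F_u]$, and $\mathbb E_{t,y}$ when the factor starts from $y$ at time $t$. We set
$$p=1+\phi,\qquad r=1+1/\phi .$$
Unless stated otherwise, the generic constant $C$ depends only on $\phi$, $T$ and the bounds on the cost coefficients. It never depends on $A$.

## 2. The model

### 2.1. State processes

A progressively measurable trading rate $\nu$ on $[t,T]$ produces the inventory $Q^\nu_u=q+\int_t^u\nu_w\,dw$. The factor takes values in $\mathbb R^d$ and solves
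$$dy_u=\alpha(y_u)\,du+\beta(y_u)\,dW_u .$$
The temporary impact per share is $\kappa(y_u)|\nu_u|^\phi$, with $\phi\in(0,1]$. The volatility is $\sigma(y_u)$ and the risk aversion is $\gamma\ge0$. We keep the hypotheses of [13].

- **(H1)** $\alpha$ and $\beta$ are Lipschitz continuous.
- **(H2)** $\kappa$ and $\sigma$ are continuous, with $0<\underline\kappa\le\kappa\le\overline\kappa$ and $0\le\sigma\le\overline\sigma$.

Enlarging $\overline\kappa$ if necessary, we assume $\Lambda:=\overline\kappa/\underline\kappa>1$. We write $\kappa_u=\kappa(y_u)$, $\lambda_u=\gamma\sigma(y_u)^p$ and $\overline\lambda=\gamma\overline\sigma^p$.

### 2.2. Performance criteria and the value functions

In the regularized problem, the agent maximizes
$$J^\nu_A(t,q,y)=-\mathbb E_{t,y}\Big[\int_t^T\big(\kappa_u|\nu_u|^p+\lambda_u|Q^\nu_u|^p\big)\,du+A|Q^\nu_T|^p\Big]$$
over square integrable rates. As in [13], finite penalties are assumed to satisfy

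- **(H3)** $A>(\overline\lambda\,\overline\kappa^{1/\phi}/\phi)^{\phi/p}$.

In the constrained problem, the penalty is dropped, and the admissible rates are the $p$-integrable ones with $Q^\nu_T=0$. By homogeneity, we take $q=1$ in both problems.

### 2.3. Some previous results

The next statement collects Theorems 3.5, 3.7 and 4.5, Lemma 4.1 and Corollary 4.2 of [13].

**Theorem 2.1 (Souza and Thamsten).** *Under (H1)–(H3), the equation*
$$\partial_tz+\tfrac12\operatorname{tr}(\beta\beta^\top D^2z)+\alpha\cdot Dz+\phi\kappa^{-1/\phi}|z|^r-\gamma\sigma^p=0,\qquad z(T,\cdot)=-A,$$
*has a unique bounded continuous viscosity solution $z^A$. It is negative, and $\sup_\nu J_A^\nu=z^A|q|^p$. As $A\uparrow\infty$, it decreases to a finite function $z^\infty$ on $[0,T)\times\mathbb R^d$. The feedback $-(-z^A/\kappa)^{1/\phi}q$ is optimal for the regularized problem if $A<\infty$, and for the constrained problem if $A=\infty$.*

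For $A\le\infty$ and an initial time $t$, define
$$Y^A_u=-z^A(u,y_u),\quad R^A_u=(Y_u^A/\kappa_u)^{1/\phi},\quad Q^A_u=e^{-\int_t^uR_w^A\,dw},\quad \nu^A=-R^AQ^A .$$
We also set
$$\varepsilon_A=(\underline\kappa/A)^{1/\phi},\qquad D^A=z^A-z^\infty\ge0 .$$

Let $A$ be finite. The Feynman–Kac representation in the proof of [13, Theorem 3.5] and the Markov property give
$$dY^A_u=(\phi R^A_uY^A_u-\lambda_u)\,du+dM^A_u,\qquad Y^A_T=A, \tag{2.1}$$
where $M^A$ is a bounded continuous martingale. Young's inequality gives $\kappa|\nu|^p+\phi RY|Q|^p\ge pY|Q|^\phi|\nu|$ when $Y=\kappa R^\phi$. Together with the product rule, this yields the verification property:

**(V)** *For bounded $\nu$, the process $Y^A_u|Q_u^\nu|^p+\int_t^u(\kappa_w|\nu_w|^p+\lambda_w|Q_w^\nu|^p)\,dw$ is a submartingale. It is a martingale for $\nu=\nu^A$.*

We also need the bounds of [4, Proposition 2.1]:
$$\frac{\underline\kappa}{(T-t+\varepsilon_A)^\phi}\le\Big(A^{-1/\phi}+\mathbb E_t\int_t^T\kappa_u^{-1/\phi}du\Big)^{-\phi}\le Y^A_t\le\frac{\overline\kappa}{(T-t)^\phi}+\overline\lambda\,(T-t). \tag{2.2}$$
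The upper bound is (V) for liquidation at constant speed. The lower bound follows from Hölder's inequality applied to $1=\mathbb E_t[\int_t^T|\nu_u^A|\,du+Q_T^A]$. Both pass to the limit $A=\infty$.

## 3. Analysis of the regularized problem

### 3.1. The critical exponent

For $\vartheta\in(0,1)$, let $x_-<x_+$ be the roots of
$$\Pi(x)=x^2-(1+\vartheta)x+\frac{\vartheta(\vartheta+\phi)}{p},$$
and put
$$h_\pm=x_\pm^\phi\Big(1-\frac{\phi\vartheta}{p\,x_\pm}\Big). \tag{3.1}$$

**Lemma 3.1.** *We have $0<x_-<1<x_+$ and $0<h_-<h_+<1$. There is exactly one value $\vartheta=\theta\in(0,1)$ for which $h_+/h_-=\Lambda$. For this value, let $c=\underline\kappa h_+=\overline\kappa h_-$. Then*
$$F(k,x):=kx^\phi(\theta-x)+c\,(px-\theta-\phi)\le0\qquad(\underline\kappa\le k\le\overline\kappa,\ x>0), \tag{3.2}$$
*with equality at $(\underline\kappa,x_+)$ and at $(\overline\kappa,x_-)$.*

*Proof.* Since $\Pi(0)>0$ and $\Pi(\vartheta)=\Pi(1)=\vartheta(\vartheta-1)/p<0$, we have
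$$0<x_-<\vartheta<x_0:=\frac{\vartheta+\phi}p<1<x_+ .$$
Let $h(x)=x^\phi(x-\vartheta)/(px-\vartheta-\phi)$. Differentiation gives
$$h'(x)=\frac{p\phi\,x^{\phi-1}\Pi(x)}{(px-\vartheta-\phi)^2},\qquad \partial_\vartheta h(x)=\frac{\phi\,x^\phi(1-x)}{(px-\vartheta-\phi)^2}.$$
At a critical point, $h$ equals the quotient of the derivatives of its numerator and denominator. Thus $h(x_\pm)=h_\pm$, and
$$h_-=\max_{(0,x_0)}h>0,\qquad 0<h_+=\min_{(x_0,\infty)}h<h(1)=1 .$$

Moreover, $dh_\pm/d\vartheta=\partial_\vartheta h(x_\pm)$, so $h_+/h_-$ is strictly decreasing in $\vartheta$. As $\vartheta\uparrow1$, both $h_\pm$ tend to $1/p$. As $\vartheta\downarrow0$, we have $h_+\to1$ and $h_-\le\vartheta^\phi\to0$. Hence $h_+/h_-$ is a bijection from $(0,1)$ onto $(1,\infty)$.

Take $\vartheta=\theta$. For $x\ne x_0$, we have $F(k,x)=p(x-x_0)(c-kh(x))$. If $x>x_0$, then $kh(x)\ge\underline\kappa h_+=c$. If $x<x_0$, then $kh(x)\le\overline\kappa h_-=c$. This proves (3.2) and the equality cases; the point $x_0$ follows by continuity. ∎

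From now on, $x_\pm$ and $h_\pm$ correspond to $\vartheta=\theta$, and $K:=(1-h_+)^{-1}$.

**Remark 3.2.** For $\phi=1$, we find $h_\pm=(1\pm\sqrt{1-\theta^2})/2$. Therefore
$$\theta=\frac{2\sqrt{\underline\kappa\,\overline\kappa}}{\underline\kappa+\overline\kappa},\qquad K=1+\Lambda .$$

### 3.2. Decay of the remaining cost

By (V), $Y^A_u(Q^A_u)^p$ is the expected cost still to be paid at time $u$. The following estimate is uniform in $A$.

**Lemma 3.3.** *For finite $A$ and $t\le u\le T$,*
$$\mathbb E_t\big[Y^A_u(Q^A_u)^p\big]\le K\Big(\frac{T-u+\varepsilon_A}{T-t+\varepsilon_A}\Big)^\theta\,Y^A_t .$$

*Proof.* Drop the index $A$, write $s=s(u)=T-u+\varepsilon$, and define
$$G_u=Q_u^p\big(Y_us^{-\theta}-c\,s^{-\phi-\theta}\big).$$
By (2.1), $d(Q^pY)=-Q^p(RY+\lambda)\,du+Q^p\,dM$. With $x=sR$, we have $Y=\kappa x^\phi s^{-\phi}$. The drift of $G$ is therefore
$$Q^ps^{-p-\theta}\big[\kappa x^\phi(\theta-x)+c\,(px-\theta-\phi)\big]-\lambda Q^ps^{-\theta}. \tag{3.3}$$
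It is nonpositive by (3.2), so the bounded process $G$ is a supermartingale.

By (2.2), $cs^{-\phi}\le h_+Y$, whence $G_u\ge K^{-1}Q_u^pY_us(u)^{-\theta}$. Since $G_t\le Y_ts(t)^{-\theta}$, the result follows. ∎

## 4. Analysis of the singular limit

### 4.1. The rate of convergence

**Theorem 4.1.** *Assume (H1)–(H3). For all $(t,y)\in[0,T)\times\mathbb R^d$,*
$$0\le\log\frac{z^\infty(t,y)}{z^A(t,y)}\le\frac{K\phi}{\theta}\Big(\frac{\underline\kappa}{A\,(T-t)^\phi}\Big)^{\theta/\phi}. \tag{4.1}$$
*Consequently,*
$$0\le z^A(t,y)-z^\infty(t,y)\le C\,(T-t)^{-\phi-\theta}A^{-\theta/\phi}. \tag{4.2}$$
*In particular, the convergence is uniform on $[0,T']\times\mathbb R^d$ for each $T'<T$, and $z^\infty$ is continuous.*

*Proof.* Let $\tau=T-t$ and $b>1$. Use the strategy $\nu^A$ in the problem with penalty $bA$. By (V), and by Lemma 3.3 with $u=T$,
$$Y^{bA}_t\le Y^A_t+(b-1)A\,\mathbb E_t[(Q^A_T)^p]\le Y^A_t\big[1+K(b-1)(\varepsilon_A/\tau)^\theta\big].$$
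Apply this to the penalties $A,bA,b^2A,\dots$, take logarithms and sum:
$$\log\frac{Y_t^\infty}{Y_t^A}\le\frac{K(b-1)}{1-b^{-\theta/\phi}}\Big(\frac{\varepsilon_A}{\tau}\Big)^\theta .$$
Letting $b\downarrow1$ proves (4.1). Then (4.2) follows from $Y^\infty-Y^A\le Y^\infty\log(Y^\infty/Y^A)$ and (2.2). ∎

By uniform convergence, the dynamics (2.1), property (V) and Lemma 3.3 extend to $A=\infty$ on compact subintervals of $[t,T)$. In particular, $\mathbb E[Y^\infty_u(Q^\infty_u)^p]\to0$ as $u\uparrow T$, and so
$$Y^\infty_u(Q^\infty_u)^p=\mathbb E_u\int_u^T\big(\kappa_w|\nu^\infty_w|^p+\lambda_w(Q^\infty_w)^p\big)\,dw. \tag{4.3}$$

**Corollary 4.2.** *Assume (H1)–(H3). For the problems starting at time $0$,*
$$A\,\mathbb E[(Q^A_T)^p]+\mathbb E\int_0^T|\nu_u^A-\nu_u^\infty|^p\,du\le CA^{-\theta/\phi}.$$

*Proof.* Write $\varepsilon=\varepsilon_A$ and $\tau=T-u$. Lemma 3.3 bounds the first term. With (V) and (4.3), it also gives
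$$\mathbb E\int_u^T|\nu_w^A|^p\,dw\le C(\tau+\varepsilon)^\theta,\qquad \mathbb E\int_u^T|\nu_w^\infty|^p\,dw\le C\tau^\theta .$$
Hence the times with $\tau<\varepsilon$ contribute at most $C\varepsilon^\theta$.

By (4.1), $0\le\log(R^\infty_u/R^A_u)\le C(\varepsilon/\tau)^\theta$. Since $R^\infty_u\le C/\tau$, integration of $R^\infty-R^A$ yields $0\le\log(Q^A_u/Q^\infty_u)\le C(\varepsilon/\tau)^\theta$. It follows that
$$|\nu^A_u-\nu^\infty_u|\le C(\varepsilon/\tau)^\theta|\nu^\infty_u|\qquad(\tau\ge\varepsilon).$$
The times with $2^j\varepsilon\le\tau<2^{j+1}\varepsilon$ thus contribute at most $C2^{-jp\theta}(2^{j+1}\varepsilon)^\theta$. As $p>1$, the sum over $j\ge0$ is at most $C\varepsilon^\theta$. ∎

**Corollary 4.3.** *Let the filtration be the completed Brownian one, and let $\phi>0$. Let $\kappa$ and $\lambda$ be progressively measurable, with values in $[\underline\kappa,\overline\kappa]$ and $[0,\overline\lambda]$. For $A>\overline\lambda$, let $Y^A$ be the bounded nonnegative solution of (2.1), and let $Y^\infty$ be the minimal nonnegative solution with terminal value $+\infty$. Then, for each $t<T$, almost surely,*
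$$0\le\log\frac{Y^\infty_t}{Y^A_t}\le\frac{K\phi}\theta\Big(\frac{\varepsilon_A}{T-t}\Big)^\theta .$$

*Proof.* By [4, Propositions 2.1 and 2.3, Theorem 2.2], the processes $Y^A$ exist, satisfy (2.2), and increase to $Y^\infty$. The proofs of (V), Lemma 3.3 and (4.1) use only these facts, equation (2.1) and Lemma 3.1. None of them requires $\phi\le1$. ∎

### 4.2. Optimality of the exponent

Inequality (3.2) has two equality cases. We build a market which switches between them at random, more and more often as the deadline approaches.

**Theorem 4.4.** *Fix $\phi\in(0,1]$, $T>0$ and $0<\underline\kappa<\overline\kappa$. Let $\psi$ be a positive function with $\psi(A)\to0$ as $A\to\infty$. There is a model satisfying (H1) and (H2), with $d=4$, $m=1$, $\sigma\equiv0$ and $\kappa\in C^\infty(\mathbb R^4;[\underline\kappa,\overline\kappa])$, for which*
$$\limsup_{A\to\infty}\frac{z^A(0,0)-z^\infty(0,0)}{\psi(A)\,A^{-\theta/\phi}}=\infty .$$

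Put $t_0=T/2$. We will pass from a path-dependent coefficient to a Markovian one with the next lemma, proved in Appendix A.

**Lemma 4.5.** *Let $m=1$. Let $(k_u)_{t_0\le u\le T}$ take values in $[\underline\kappa,\overline\kappa]$ and be progressively measurable for the completed filtration generated by $(W_u)_{u\ge t_0}$. For each $\delta>0$, there are smooth functions $f:\mathbb R^2\to\mathbb R$ and $g:\mathbb R^2\to[\underline\kappa,\overline\kappa]$ such that $|f|+|\nabla f|\le1$, $f(u,\cdot)=0$ for $u\le t_0$, and*
$$\mathbb E\int_{t_0}^T|g(u,X_u)-k_u|\,du<\delta,\qquad\text{where } X_u=\int_{t_0}^uf(w,W_w)\,dw .$$

*Proof of Theorem 4.4.* **Step 1: a two-state market.** Set $U^+=\underline\kappa x_+^\phi$ and $U^-=\overline\kappa x_-^\phi$. By (3.1), $U^\pm=c\,(1-\phi\theta/(px_\pm))^{-1}$, so $c<U^+<U^-$.

Fix $\rho\in(0,1]$ and let $s(u)=T-u+\rho$. For a large integer $N$, put $\Delta=N^{-1}\log(s(t_0)/\rho)$. Define $t_0<\dots<t_N=T$ by $s(t_j)=s(t_0)e^{-j\Delta}$.

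We construct $U_j\in\{U^+,U^-\}$ recursively, starting from $U_0=U^+$. Write $\xi_j=x_\pm$ when $U_j=U^\pm$. Since $x_-<1<x_+$, the number $e^{\phi(\xi_j-1)\Delta}U_j$ lies in $(U^+,U^-)$ for small $\Delta$. We can thus select $U_{j+1}$ by comparing $W_{t_{j+1}}-W_{t_j}$ with a threshold depending on $j$ and $U_j$, in such a way that
$$\mathbb E_{t_j}[U_{j+1}]=e^{\phi(\xi_j-1)\Delta}U_j. \tag{4.4}$$

Let $\hat Q_{t_0}=1$, and trade at the rate $\hat\nu_u=-\xi_j\hat Q_u/s(u)$ on $[t_j,t_{j+1})$. Then $\hat Q_{t_{j+1}}=e^{-\xi_j\Delta}\hat Q_{t_j}$. By (4.4), the sequence $U_j(\hat Q_{t_j}/s(t_j))^\phi$ is a martingale. Define
$$\Gamma=U_N\rho^{-\phi},\qquad \hat P_u=\mathbb E_u[\Gamma\hat Q_T^\phi],\qquad \hat\kappa_u=\hat P_u|\hat\nu_u|^{-\phi}.$$
These objects depend only on the increments of $W$ after $t_0$.

On $[t_j,t_{j+1})$ we have $\hat\kappa_u=\xi_j^{-\phi}\,\mathbb E_u[U_{j+1}]\,e^{O(\Delta)}$, and
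$$\underline\kappa=U^+x_+^{-\phi}\le\xi_j^{-\phi}U_{j+1}\le U^-x_-^{-\phi}=\overline\kappa .$$
Hence $\hat\kappa$ stays within $C\Delta$ of the interval $[\underline\kappa,\overline\kappa]$.

Next, let $G_j=(U_j-c)\,\hat Q_{t_j}^p\,s(t_j)^{-\phi-\theta}$. By (4.4),
$$\frac{\mathbb E_{t_j}[G_{j+1}]}{G_j}=e^{(\phi+\theta-p\xi_j)\Delta}\,\frac{e^{\phi(\xi_j-1)\Delta}U_j-c}{U_j-c}.$$
The derivative of the right-hand side at $\Delta=0$ is
$$\frac{U_j(\theta-\xi_j)+c\,(p\xi_j-\theta-\phi)}{U_j-c},$$
which vanishes by the equality cases of (3.2). So the ratio is at least $1-C\Delta^2$. Since $N\Delta$ is fixed, $\mathbb E[G_N]\ge G_0/2$ for large $N$. We obtain
$$\mathbb E[\Gamma\hat Q_T^p]\ge\rho^\theta\,\mathbb E[G_N]\ge2c_0\rho^\theta,\qquad c_0:=\tfrac14(U^+-c)(T/2+1)^{-\phi-\theta}. \tag{4.5}$$

**Step 2: comparison with a Markovian model.** Put
$$\hat J=\mathbb E\Big[\int_{t_0}^T\hat\kappa_u|\hat\nu_u|^p\,du+\Gamma\hat Q_T^p\Big].$$
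For bounded $\nu$ with $Q^\nu_{t_0}=1$, convexity gives
$$\hat\kappa|\nu|^p\ge\hat\kappa|\hat\nu|^p-p\hat P(\nu-\hat\nu),\qquad \Gamma|Q^\nu_T|^p\ge\Gamma\hat Q_T^p+p\hat P_T\int_{t_0}^T(\nu_u-\hat\nu_u)\,du .$$
The linear terms cancel in conditional expectation because $\hat P$ is a martingale. Thus
$$\mathbb E_{t_0}\Big[\int_{t_0}^T\hat\kappa_u|\nu_u|^p\,du+\Gamma|Q_T^\nu|^p\Big]\ge\hat J. \tag{4.6}$$

Let $A=\frac12U^+\rho^{-\phi}$ and $A'=U^-\rho^{-\phi}$, so that $2A\le\Gamma\le A'$. We take $\rho$ small enough for (H3). Consider any model satisfying (H1) and (H2) with $\sigma\equiv0$, and put
$$\mathcal E=\mathbb E_{t_0}\int_{t_0}^T|\kappa_u-\hat\kappa_u|\,du .$$
We have $|\hat\nu|\le x_+/\rho$. We also have $|\nu^{A'}|\le(A'/\underline\kappa)^{1/\phi}$, since (V) with $\nu=0$ gives $Y^{A'}\le A'$.

Use $\hat\nu$ in the problem with penalty $A$ and apply (4.5). Then use $\nu^{A'}$, started at $t_0$, in (4.6). This gives
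$$Y^A_{t_0}\le\hat J-c_0\rho^\theta+C_\rho\mathcal E,\qquad Y^\infty_{t_0}\ge Y^{A'}_{t_0}\ge\hat J-C_\rho\mathcal E,$$
where $C_\rho$ depends neither on $N$ nor on the model. Therefore
$$D^A(t_0,y_{t_0})\ge c_0\rho^\theta-2C_\rho\mathcal E. \tag{4.7}$$

Now apply (V) on $[0,t_0]$ to the strategy $\nu^\infty$ started at time $0$, once for the penalty $A$ and once for $\infty$. Since $R^\infty_u\le\Lambda^{1/\phi}/(T-u)$, we find
$$D^A(0,y_0)\ge\mathbb E\big[(Q^\infty_{t_0})^pD^A(t_0,y_{t_0})\big]\ge c_1\,\mathbb E\big[D^A(t_0,y_{t_0})\big],\qquad c_1=2^{-p\Lambda^{1/\phi}}. \tag{4.8}$$

**Step 3: a single model for a sequence of penalties.** Let $Z=\int_0^{t_0}(t_0-u)\,dW_u$. For $n\ge1$, let $E_n=\{3n\le Z\le3n+1\}$ and $\pi_n=\mathbb P(E_n)>0$. Choose $\rho_n\downarrow0$ so that the penalties $A_n=\frac12U^+\rho_n^{-\phi}$ satisfy (H3) and $\psi(A_n)\le\pi_n/n$.

Carry out Step 1 with $\rho=\rho_n$ and $N$ large, obtaining $\hat\kappa^n$. Apply Lemma 4.5 to the projection of $\hat\kappa^n$ onto $[\underline\kappa,\overline\kappa]$. We get $f_n$, $g_n$ and $X^n$ with
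$$2C_{\rho_n}\,\mathbb E\int_{t_0}^T|g_n(u,X^n_u)-\hat\kappa^n_u|\,du\le\tfrac12c_0\pi_n\rho_n^\theta .$$

Take a smooth $\chi:\mathbb R\to[0,1]$ which equals $1$ on $[0,1]$ and is supported in $(-1,2)$. Start the factor at $y_0=0$, and let
$$dy^1=du,\qquad dy^2=(t_0-y^1)^+\,dW,\qquad dy^3=dW,\qquad dy^4=\sum_n\chi(y^2-3n)f_n(y^1,y^3)\,du,$$
$$\kappa(y)=\underline\kappa+\sum_n\chi(y^2-3n)\big(g_n(y^1,y^4)-\underline\kappa\big).$$
The cutoffs have disjoint supports, so (H1) and (H2) hold and $\kappa$ is smooth.

For $u\ge t_0$ we have $y^2_u=Z$, and hence $\kappa_u=g_n(u,X^n_u)$ on $E_n$. Use (4.7) on $E_n\in\mathcal F_{t_0}$, and $D^{A_n}\ge0$ on its complement. Then (4.8) yields
$$D^{A_n}(0,0)\ge\tfrac12c_0c_1\pi_n\rho_n^\theta\ge C^{-1}\,n\,\psi(A_n)\,A_n^{-\theta/\phi},$$
which proves the theorem. ∎

## 5. Analysis of the first-order regime

### 5.1. The leading coefficient

An individual model may converge faster than the worst one in its class. To see when it does, we introduce
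$$P^A_u=Y^A_u(Q^A_u)^\phi=\kappa_u|\nu^A_u|^\phi .$$
Up to the factor $p$, this is the marginal cost of trading. As observed in [4], equation (2.1) implies that
$$P^A_u+\int_t^u\lambda_w(Q^A_w)^\phi\,dw\quad\text{is a martingale}, \tag{5.1}$$
on $[t,T]$ for finite $A$, and on $[t,T)$ for $A=\infty$.

**Theorem 5.1.** *Assume (H1)–(H3) and let $t<T$. The limit*
$$L(t,y):=\lim_{u\uparrow T}\mathbb E_{t,y}\big[(P_u^\infty)^r\big]$$
*exists in $(0,\infty]$, and*
$$D^A(t,y)\le\phi L(t,y)\,A^{-1/\phi},\qquad \lim_{A\to\infty}A^{1/\phi}D^A(t,y)=\phi L(t,y).$$
*Thus the error is never $o(A^{-1/\phi})$, and it is $O(A^{-1/\phi})$ if and only if $L(t,y)<\infty$.*

*Proof.* Write $P=P^\infty$. The integral in (5.1) is bounded by $\overline\lambda T$, and the $L^r$ norm of the martingale is nondecreasing. So either $\|P_u\|_r\to\infty$, or $P_u$ converges in $L^r$ to some $P_T$. In both cases $L$ exists. Moreover, $\lambda(Q^\infty)^\phi=\lambda P/Y^\infty\le CP$, which gives $\mathbb E[P_u]\ge e^{-CT}P_t$. Hence $L>0$.

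For the upper bound, we may assume $L<\infty$. Let $X=Q^A-Q^\infty$. By convexity and (5.1), the expected running cost of $\nu^A$ on $[t,u]$, minus that of $\nu^\infty$, is at least
$$p\,\mathbb E\int_t^u\big(-P_w\dot X_w+\lambda_w(Q^\infty_w)^\phi X_w\big)\,dw=-p\,\mathbb E[P_uX_u].$$
As $u\uparrow T$, we have $X_u\to Q^A_T$ boundedly. Using (4.3) and Young's inequality, we obtain
$$D^A(t,y)\le\mathbb E\big[pP_TQ^A_T-A(Q^A_T)^p\big]\le\phi A^{-1/\phi}\,\mathbb E[P_T^r].$$

For the lower bound, note that $a\mapsto-z^a(t,y)$ is an infimum of affine functions. It is therefore concave, with supergradient $\mathbb E[(Q^a_T)^p]=a^{-r}\mathbb E[(P^a_T)^r]$. Thus
$$D^A(t,y)=\int_A^\infty a^{-r}\,\mathbb E[(P^a_T)^r]\,da .$$
By (5.1), $\|P^a_u\|_r\le\|P^a_T\|_r+\overline\lambda(T-u)$. For fixed $u<T$, we have $P^a_u\to P_u$ boundedly. Letting $a\to\infty$ and then $u\uparrow T$ gives $\liminf_a\mathbb E[(P^a_T)^r]\ge L$. Since $\int_A^\infty a^{-r}da=\phi A^{-1/\phi}$, the proof is complete. ∎

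### 5.2. The square-Dini threshold

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We say that $\kappa$ has modulus $\omega$ if $|\kappa(y)-\kappa(y')|\le\omega(|y-y'|)$ for all $y,y'$. In this subsection and in Appendix B, constants may also depend on $\alpha$, $\beta$ and $\omega$.

**Theorem 5.2.** *Let $\omega$ be a modulus.*

*(i) If $\int_0^1\omega(s)^2\,ds/s<\infty$, then every model satisfying (H1) and (H2) in which $\kappa$ has modulus $\omega$ obeys*
$$L(t,y)\le C\big((T-t)^{-p}+(1+|y|)^{12}\big).$$

*(ii) If $\int_0^1\omega(s)^2\,ds/s=\infty$, then there is such a model, with $d=2$ and $\sigma\equiv0$, for which $L(0,0)=\infty$.*

*Proof.* Part (ii) is proved in Appendix B. For (i), take $A=\infty$, drop this index, and write $\tau=T-u$.

We repeat the computation of Lemma 3.3 with the exponent $1$. In place of the constant $c$ we use $\tilde\kappa_u/p$, where $\tilde\kappa_u=\mathbb E_u[\kappa_T]$. Let
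$$g(u)=\tau^{-p}\,\mathbb E\big[Q_u^p(\tau^\phi Y_u-\tilde\kappa_u/p)\big],\qquad n(u)=\tau^{-p}\,\mathbb E[Q_u^p].$$
Since $\tilde\kappa$ is a bounded martingale and $Q$ has finite variation, no new drift appears in (3.3). With $x=\tau R_u$, we get, for almost every $u$,
$$g'(u)\le\tau^{-p-1}\,\mathbb E\big[Q_u^p(1-x)(\kappa_ux^\phi-\tilde\kappa_u)\big].$$
By (2.2), $x$ is bounded, so $(x-1)(x^\phi-1)\ge C^{-1}(x-1)^2$. Consequently,
$$(1-x)(\kappa x^\phi-\tilde\kappa)=-\kappa(x-1)(x^\phi-1)+(1-x)(\kappa-\tilde\kappa)\le C(\kappa-\tilde\kappa)^2,$$
and
$$g'(u)\le C\tau^{-p-1}\,\mathbb E\big[Q_u^p(\kappa_u-\tilde\kappa_u)^2\big]. \tag{5.2}$$

Let $B_u=\{1+|y_u|\le\tau^{-1/4}\}$ and $H=(1+|y|)^{12}$. The standard moment estimates under (H1) give $\mathbb P(B_u^c)\le CH\tau^3$. On $B_u$, they give
$$\mathbb E_u|y_w-y_u|\le C_0(1+|y_u|)\sqrt\tau\le C_0\tau^{1/4}\qquad(u\le w\le T).$$
Put $\delta(\tau)=\omega(C_0\tau^{1/4})$. By Jensen's inequality, $\mathbb E_u|\kappa_w-\kappa_u|\le\delta(\tau)$ on $B_u$. With the middle inequality in (2.2), this shows that
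$$|\kappa_u-\tilde\kappa_u|\le\delta(\tau),\qquad \tau^\phi Y_u\ge\kappa_u-C\delta(\tau)\qquad\text{on }B_u .$$

Hence there is $\tau_0>0$ such that $\tau^\phi Y_u-\tilde\kappa_u/p\ge c_2:=\phi\underline\kappa/(2p)$ on $B_u$ whenever $\tau\le\tau_0$. On $B_u^c$, this quantity is at least $-\overline\kappa$. As $Q\le1$ and $p\le2$, there is $C_1$ such that
$$\tilde g:=g+C_1H\ge c_2n\qquad(\tau\le\tau_0).$$
Splitting (5.2) over $B_u$ and $B_u^c$ now gives
$$\tilde g'(u)\le C\,\frac{\delta(\tau)^2}{\tau}\,\tilde g(u)+CH\qquad(\tau\le\tau_0).$$

The substitution $s=C_0\tau^{1/4}$ shows that $\delta(\tau)^2/\tau$ is integrable at zero. Gronwall's lemma, started at $\max(t,T-\tau_0)$, bounds $n(u)$ by $C((T-t)^{-p}+H)$ for $u$ near $T$. Finally, $P_u^r=Y_u^rQ_u^p\le C\tau^{-p}Q_u^p$, so $\mathbb E[P_u^r]\le Cn(u)$. ∎

**Remark 5.3.** Part (i) covers all Hölder continuous $\kappa$, including the one in the numerical experiments of [13]. For a modulus equal to $(\log(1/s))^{-a}$ near zero, the condition holds exactly when $a>1/2$.

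### 5.3. Typical horizons and nondegenerate factors

Our slowly converging examples contain a clock, which (H1) permits, and their liquidity is irregular just before the deadline. In a fixed model, such behavior is confined to exceptional horizons.

**Proposition 5.4.** *Assume (H1) and (H2).*

*(i) For every $y$, we have $L(t,y)<\infty$ for almost every $t\in(0,T)$.*

*(ii) Suppose that there are $t<a<b<T$ and a finite measure $\mu$ with $\mathbb P_{t,y}(y_u\in\cdot)\le\mu$ for all $u\in[a,b]$. Then $L(t,y)<\infty$.*

*Proof.* Fix $0<a<b<T$ and set $\delta=(2\overline\kappa/A)^{1/\phi}$. For large $A$, we have $\delta\le a$ and $\overline\kappa\delta^{-\phi}+\overline\lambda\delta\le A$.

Start from $(u-\delta,y)$, where $u\in[a,b]$. Follow the optimal strategy for the deadline $T-\delta$ and penalty $A$, and then sell the remainder at constant speed on $[T-\delta,T]$. This strategy is bounded and executes completely. By time homogeneity, its cost is at most $-z^A(u,y)$. Hence $z^A(u,y)\le z^\infty(u-\delta,y)$, and
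$$\int_a^bD^A(u,y)\,du\le\int_{b-\delta}^b|z^\infty(u,y)|\,du\le C(T-b)^{-\phi}A^{-1/\phi}, \tag{5.3}$$
uniformly in $y$. Fatou's lemma and Theorem 5.1 prove (i).

By (2.1), $Y^\infty-Y^A$ is a submartingale on $[t,b]$. Under the hypothesis of (ii), it follows that
$$D^A(t,y)\le\frac1{b-a}\int_a^b\!\!\int_{\mathbb R^d} D^A(u,y')\,\mu(dy')\,du .$$
This is $O(A^{-1/\phi})$ by (5.3), and Theorem 5.1 applies. ∎

The hypothesis of (ii) holds whenever the transition density has a Gaussian upper bound. Nondegenerate Ornstein–Uhlenbeck factors are an example.

## 6. Conclusions

We quantified the singular limit of Souza and Thamsten under their own hypotheses. The error of the regularized value is at most of order $A^{-\theta/\phi}$, and this is the best rate valid for all models with given bounds on the impact coefficient. The relative error bound (4.1) involves neither the dynamics of the factor nor the volatility. A trader who knows only $\phi$, $\underline\kappa$, $\overline\kappa$ and her horizon can therefore choose a penalty that achieves a prescribed accuracy.

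The faster order $A^{-1/\phi}$ holds precisely when the marginal cost of the constrained strategy stays bounded in $L^{1+1/\phi}$. Among conditions on the modulus of continuity of $\kappa$ alone, the square-Dini condition is the exact threshold that guarantees it.

## Appendix A. Proof of Lemma 4.5

The process $X$ will store finitely many observations of $W$ as digits.

Adapted step processes are dense in $L^1(du\otimes d\mathbb P)$ among progressively measurable ones. By martingale convergence, each of their values can be approximated by a function of finitely many discretized past samples of $W$. After refining the time grid and the discretization, we may therefore assume that
$$k_u=F_j\big(b(W_{u_1}),\dots,b(W_{u_j})\big)\qquad(u_j\le u<u_{j+1}).$$
Here $t_0=u_0<\dots<u_J=T$, and $b:\mathbb R\to\{0,\dots,\ell-1\}$ is a step function with finitely many jumps. The functions $F_j$ take values in $[\underline\kappa,\overline\kappa]$, and $F_0$ is constant.

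Let $\tilde b$ be a smooth function equal to $b$ outside a small neighborhood of the jumps. For $h$ smaller than every grid step, let $\zeta_j\ge0$ be smooth, supported in $(u_j,u_j+h)$, and of integral one. Put
$$f(u,w)=a\sum_{j=1}^{J-1}\ell^{-j}\zeta_j(u)\,\tilde b(w),$$
with $a>0$ so small that $|f|+|\nabla f|\le1$.

Let $E$ be the event that $\tilde b(W_u)=b(W_{u_j})$ for all $1\le j<J$ and all $u\in[u_j,u_j+h]$. The variables $W_{u_j}$ have no atoms and $W$ is continuous. So $\mathbb P(E^c)$ is as small as we wish if we first shrink the neighborhood and then $h$. On $E$,
$$X_u=a\sum_{i=1}^j\ell^{-i}\,b(W_{u_i})\qquad(u_j+h\le u\le u_{j+1}).$$

As $j$ and the digits $b_1,\dots,b_j$ vary, the sets
$$[u_j+h,u_{j+1}]\times\Big\{a\sum_{i\le j}\ell^{-i}b_i\Big\}$$
form a finite family of disjoint compact sets. A partition of unity gives a smooth $g$, with values in $[\underline\kappa,\overline\kappa]$, which equals $F_j(b_1,\dots,b_j)$ on the corresponding set. Then
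$$\mathbb E\int_{t_0}^T|g(u,X_u)-k_u|\,du\le\overline\kappa\,\big(Jh+T\,\mathbb P(E^c)\big),$$
and the right-hand side can be made arbitrarily small. ∎

## Appendix B. Proof of Theorem 5.2(ii)

**The model.** Let $y_u=(u,W_u)$ and $\sigma\equiv0$. Choose $k_0\ge0$ with $4^{-k_0}<T$, and put $t_k=T-4^{-k}$ for $k\ge k_0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, not identically zero, and supported in $(1/4,1)$. For a small $\delta>0$, define $a_k=\delta\,\omega(4^{-k})$ and
$$\eta(u,w)=1+\sum_{k\ge k_0}a_k\,\chi\big(4^k(T-u)\big)\cos(2^kw),\qquad\kappa=\eta^{-\phi}.$$
The assumption on $\omega$ means that $\sum_ka_k^2=\infty$.

Over a distance $s$, the $k$-th summand varies by at most $Ca_k\min(1,4^ks)$. This is at most $C\delta\omega(s)$, because $\omega$ is nondecreasing and concave. The summands have disjoint supports, so at most two contribute to any increment. For small $\delta$, it follows that $\kappa$ has modulus $\omega$ and that $6/7\le\eta\le8/7$. Thus (H2) holds with $\Lambda^{1/\phi}=4/3$.

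Write $\eta_u=\eta(u,W_u)$. We estimate the conditional variance
$$V_k=\operatorname{Var}\Big(\int_{t_k}^T\eta_u\,du\ \Big|\ \mathcal F_{t_k}\Big)$$
from below and, assuming $L(0,0)<\infty$, from above.

**The lower bound.** Condition additionally on $(W_u)_{u\ge t_{k+1}}$, so that only the integral over $[t_k,t_{k+1}]$ remains random. Brownian scaling gives $V_k\ge16^{-k}a_k^2\,v(2^kW_{t_k})$, where
$$v(x)=\mathbb E\Big[\operatorname{Var}\Big(\int_0^{3/4}\chi(1-s)\cos(x+\tilde W_s)\,ds\ \Big|\ \tilde W_{3/4}\Big)\Big]$$
and $\tilde W$ is a Brownian motion. The function $v$ is continuous and periodic. It is positive because the integral is a continuous nonconstant functional of the paths with given endpoints, and the Brownian bridge has full support among these paths. Hence
$$V_k\ge C^{-1}16^{-k}a_k^2. \tag{B.1}$$

**The upper bound.** Suppose $L(0,0)<\infty$, and drop the index $A=\infty$. By (5.1), $P$ is a positive martingale. It is bounded in $L^2$ since $r\ge2$. Thus the numbers $e_i=\mathbb E[(P_{t_{i+1}}-P_{t_i})^2]$ are summable.

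Since $|\nu_u|=\eta_uP_u^{1/\phi}$, complete execution reads $\int_{t_k}^T\eta_uP_u^{1/\phi}\,du=Q_{t_k}$. With $S_u=P_u/P_{t_k}$, this becomes
$$\int_{t_k}^T\eta_u\,du-Q_{t_k}P_{t_k}^{-1/\phi}=\int_{t_k}^T\eta_u\big(1-S_u^{1/\phi}\big)\,du. \tag{B.2}$$
The term subtracted on the left is $\mathcal F_{t_k}$-measurable. So $V_k$ is at most the conditional second moment of the right-hand side.

Let $\tau=T-u$. By (2.2), $R_u\ge3/(4\tau)$ and $(Y_u/Y_{t_k})^{1/\phi}\le\frac43(4^k\tau)^{-1}$. Therefore
$$S_u^{1/\phi}=\Big(\frac{Y_u}{Y_{t_k}}\Big)^{1/\phi}\frac{Q_u}{Q_{t_k}}\le\tfrac43(4^k\tau)^{-1/4}.$$
As $\phi\le1$, the mean value theorem gives $|1-S_u^{1/\phi}|\le C(4^k\tau)^{-1/4}|1-S_u|$. Applying the Cauchy–Schwarz inequality in (B.2), we obtain
$$\mathbb E[P_{t_k}^2V_k]\le C4^{-k}\int_{t_k}^T(4^k\tau)^{-1/2}\,\mathbb E\big[(P_u-P_{t_k})^2\big]\,du .$$
For $u\in[t_j,t_{j+1}]$, the last expectation is at most $\sum_{i=k}^je_i$. Hence
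$$\mathbb E[P_{t_k}^2V_k]\le C16^{-k}\sum_{j\ge k}2^{k-j}\sum_{i=k}^je_i\le C16^{-k}\sum_{i\ge k}2^{k-i}e_i .$$

Combine this with (B.1) and $\mathbb E[P_{t_k}^2]\ge P_0^2>0$, and sum over $k$. We find $\sum_ka_k^2\le C\sum_ie_i<\infty$, a contradiction. Hence $L(0,0)=\infty$. ∎
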